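# AN ELEMENTARY PROOF OF THE GENERICITY THEOREM IN ONE-PARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider one-parameter families of optimization problems in $\mathbb R^n$ with $C^3$ data, fewer than $n$ equality constraints and finitely many inequality constraints. A theorem of Jongen, Jonker and Twilt states that the families having only five types of generalized critical points form an open and dense set in the strong $C^3$-topology. We give a short and complete proof, which uses neither transversality theorems nor stratifications. Its main step is to cover all degenerate 3-jets by the images of three kinds of explicit polynomial maps. We also recover the fact that, for families in this set, the nondegenerate critical points are open and dense among the generalized critical points, and the remaining ones form a discrete set.

*Key words:* Parametric Optimization, Generalized Critical Point, Genericity, Jet, Null Set.

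## 1. Introduction

Let $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,m+s\}$, where $0\le m<n$ and $s\ge0$. Points of $\mathbb R^{n+1}$ are written as $z=(x,t)$, with $x\in\mathbb R^n$. A tuple $u=(u_0,\dots,u_{m+s})$ of functions in $C^3(\mathbb R^{n+1},\mathbb R)$ defines the problems

$$\mathcal P(t):\quad\text{Minimize }u_0(x,t)\ \text{ subject to }\ u_a(x,t)=0\ (a\in I),\quad u_a(x,t)\ge0\ (a\in J).\tag{1}$$

We give the objective function an index so that it can be handled together with the constraints. At a feasible point $z$ we put

$$A=\{a\in I\cup J\mid u_a(z)=0\},\qquad N=A\cup\{0\},\qquad b_a=D_x^{T}u_a(z)\in\mathbb R^n.\tag{2}$$

For $S\subset N$, let $T_S$ be the orthogonal complement of the vectors $b_a$, $a\in S$.

**Definition 1.1.** A *relation* at a feasible point is a nonzero vector $\lambda\in\mathbb R^N$ with $\sum_{a\in N}\lambda_ab_a=0$. A feasible point admitting a relation is a *generalized critical point* (g.c. point), and $\Sigma$ denotes the set of these points. A g.c. point is *simple* if its relation is unique up to a factor. It is *critical* if the vectors $b_a$, $a\in A$, are linearly independent; equivalently, if it is simple and $\lambda_0\ne0$.

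With a relation $\lambda$ at $z$ we associate

$$L=\sum_{a\in N}\lambda_au_a,\qquad H=D_x^2L(z).\tag{3}$$

The restriction of the bilinear form $H$ to a subspace $T$ is written $H|_T$; it counts as nonsingular if $T=\{0\}$. At a simple point we put

$$Z=\{a\in N\setminus I\mid\lambda_a=0\},\qquad \kappa=\dim\operatorname{Ker}(H|_{T_N}).\tag{4}$$

In [7], Jongen, Jonker and Twilt introduced five types of g.c. points and stated that generically no others occur. This theorem underlies the pathfollowing methods of [2]. For density, [7] refers to a transversality argument which is sketched in [8] for $J=\emptyset$, and describes it as tedious. Openness is left to continuity arguments.

To our knowledge, the existing approaches to density use either jet transversality (for this method see [3, 9, 12]) or the parametrized Sard theorem. The second method appears in [11] for problems without a parameter, and in the work of Rückmann and Tammer [10] on linear-quadratic perturbations of (1). Among recent related papers, [4] classifies generic families of constraints without an objective function, and [6] obtains regularity for almost every parameter value after perturbation.

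Our proof rests on two observations. First, in the notation (2)–(4), Types 2 and 4 have the same description apart from one scalar, so they can be treated together. Second, multiple degeneracies need no analysis. We parametrize all 3-jets having *at least* one degeneracy, and check that almost every feasible jet so obtained is of one of the five types. Higher rank defects, several vanishing multipliers and all their combinations then lie in a null set of parameters. Thus there are no strata to list, no codimensions of rank conditions to compute, and no transversality conditions to translate into the formulas of [7].

Several ingredients are borrowed. Homogeneous multipliers are those of Fritz John. Taking a kernel vector as a parameter is the usual way to parametrize singular matrices. Perturbation by polynomials comes from the standard proof of Thom's transversality theorem. The idea of using only the easy case of Sard's theorem in such questions was suggested by Gromov and developed in [1].

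Section 2 states the theorem and deduces it from two lemmas. Section 3 describes the types, and Section 4 proves the lemmas. Section 5, which is not needed for genericity, shows that the degenerate points are isolated from each other. We do not revisit the index formulas of [7] or its study of the Kuhn–Tucker subset.

## 2. The genericity theorem

Let $ju(z)\in\mathbb R^d$ be the list of all partial derivatives of order at most three of $u_0,\dots,u_{m+s}$ at $z$. The values are included, and each mixed derivative is listed once. We call the elements of $\mathbb R^d$ *jets* and their coordinates *entries*. In the strong topology $C^3_S$, a neighbourhood base at $u$ is formed by the sets

$$\{\tilde u\mid \|j\tilde u(z)-ju(z)\|<\varepsilon(z)\text{ for all }z\},\tag{5}$$

where $\varepsilon$ is continuous and positive. The five types will be defined in Section 3.

**Definition 2.1.** We write $\Sigma^k$ for the set of g.c. points of Type $k$, and $\mathcal F$ for the set of those $u$ for which $\Sigma=\Sigma^1\cup\dots\cup\Sigma^5$.

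The following are Theorems 2.1 and 2.2 of [7].

**Theorem 2.1** (Genericity). *In the space $C^3(\mathbb R^{n+1},\mathbb R)^{1+m+s}$ with the topology $C^3_S$, the subset $\mathcal F$ is open and dense.*

**Theorem 2.2.** *For $u\in\mathcal F$, the set $\Sigma^1$ is open and dense in $\Sigma$, and $\Sigma^2\cup\dots\cup\Sigma^5$ is discrete.*

Besides Fubini's theorem and partitions of unity, the proof of Theorem 2.1 uses three standard facts:

* The $C^\infty$ functions are $C^3_S$-dense in $C^3(\mathbb R^{n+1},\mathbb R)$ [5, Chapter 2].
* A $C^1$ map $\mathbb R^d\to\mathbb R^d$ takes Lebesgue null sets to null sets [5, Chapter 3].
* The zero set of a nonzero polynomial is a null set.

Feasibility, the notions of Definition 1.1 and the five types depend only on $ju(z)$, so we apply them to jets as well. Let $\mathcal B\subset\mathbb R^d$, the *exceptional set*, consist of the g.c. jets which have none of the five types. Then $u\in\mathcal F$ iff the image of $ju$ misses $\mathcal B$.

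**Lemma 2.1.** *The g.c. jets form a closed set. Every jet of Type $k$ has a neighbourhood in which each g.c. jet is either of Type 1, or of Type $k$ with the same set $A$ and, if $k\le4$, the same set $Z$. In particular, $\mathcal B$ is closed.*

**Lemma 2.2.** *The set $\mathcal B$ is covered by the images of finitely many polynomial maps $\pi:\mathbb R^{d-n-1}\to\mathbb R^d$, for each of which $\pi^{-1}(\mathcal B)$ is a null set.*

**Proof of Theorem 2.1.** Let $u\in\mathcal F$. Since $\mathcal B$ is closed, the continuous function $\varepsilon(z)=\min\{1,\operatorname{dist}(ju(z),\mathcal B)\}$ is positive. The corresponding set (5) lies in $\mathcal F$, so $\mathcal F$ is open.

For density it suffices to show that (5) meets $\mathcal F$ whenever $u$ is of class $C^\infty$. The tuples $P=(P_0,\dots,P_{m+s})$ of polynomials in $z$ of degree at most three form a space of dimension $d$, on which we fix a norm. Let $(\phi_k)_{k\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^{n+1}$ with compact supports. Choose $c_k>0$ so small that $c_k\|j(\phi_kP)\|\le2^{-k-1}\varepsilon$ whenever $\|P\|\le1$. Then $\rho=\sum c_k\phi_k$ is smooth and positive, and $u+\rho P$ belongs to (5) for $\|P\|\le1$.

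The linear map $R_z:P\mapsto j(\rho P)(z)$ depends smoothly on $z$. It is bijective, because $j(\rho P)(z)=0$ implies $jP(z)=0$ and hence $P=0$. If $u+\rho P\notin\mathcal F$, then $ju(z)+R_zP\in\mathcal B$ for some $z$. So, for one of the maps $\pi$ of Lemma 2.2, $P$ lies in the image of the null set $\mathbb R^{n+1}\times\pi^{-1}(\mathcal B)$ under

$$(z,y)\mapsto R_z^{-1}\bigl(\pi(y)-ju(z)\bigr).\tag{6}$$

This is a smooth map between spaces of dimension $d$. Therefore $u+\rho P\in\mathcal F$ for almost every $P$, and in particular for some $P$ with $\|P\|\le1$. $\square$

## 3. Description of the five types

We state the definitions of [7] in our notation, and bring Types 4 and 5 into a more convenient form. None of the conditions depends on the scaling of the relation. At a critical point one may take $\lambda_0=1$. Then the numbers $-\lambda_a$ are the Lagrange parameters, $L$ is the Lagrange function and $T_N=T_A$ is the tangent space of [7].

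### 3.1. Points of Type 1

A g.c. point is of Type 1 (a nondegenerate critical point) if it is simple, $Z=\emptyset$ and $\kappa=0$.

### 3.2. Points of Type 2

This type is defined by conditions A1–A3.

A1. The point is simple, and $Z=\{q\}$ with $q\in J$.

A2. Both $H|_{T_N}$ and $H|_{T_{N\setminus\{q\}}}$ are nonsingular.

Put $\Phi=(u_a)_{a\in A\setminus\{q\}}$ and $B=D_x^T\Phi$. Let the columns of $W$ be a basis of $T_{N\setminus\{q\}}=T_{A\setminus\{q\}}$, and define

$$\alpha=-B(B^TB)^{-1}D_t\Phi,\qquad \beta=-W(W^THW)^{-1}W^T(H\alpha+D_tD_x^TL),\tag{7}$$

with $\alpha=0$ if $A=\{q\}$.

A3. The number $\gamma=b_q^T(\alpha+\beta)+D_tu_q$ is nonzero.

### 3.3. Points of Type 3

This type is defined by conditions B1 and B2.

B1. The point is simple, $Z=\emptyset$ and $\kappa=1$.

Let $v$ span the kernel of $H|_{T_N}$. There is a unique $\eta\in\mathbb R^A$ with $Hv+\sum_{a\in A}\eta_ab_a=0$; in [7] it is expressed by a Moore–Penrose inverse. Put

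$$\beta_1=D_x^3L(v,v,v)+3\sum_{a\in A}\eta_a\,v^TD_x^2u_a\,v,\qquad \beta_2=D_tD_xL\,v+\sum_{a\in A}\eta_aD_tu_a.\tag{8}$$

B2. $\beta_1\beta_2\ne0$.

### 3.4. Points of Type 4

This type is defined by conditions C1–C4.

C1. The vectors $b_a$, $a\in A$, have rank $|A|-1$, and $|A|\le n$.

Let $\lambda$ be the relation with $\lambda_0=0$, which is unique up to a factor. Let the columns of $W$ be a basis of $T_A$, and put $w=W^Tb_0$.

C2. $\lambda_a\ne0$ for $a\in A\cap J$.

C3. The matrix $G=D_tL\cdot W^THW$ is nonsingular.

C4. $w^TG^{-1}w\ne0$.

**Lemma 3.4.1.** *A g.c. point is of Type 4 iff it satisfies A1–A3 with $q=0$ in place of $q\in J$, and with $\gamma=D_tL$.*

**Proof.** Condition C4 forces $w\ne0$, which says that $b_0$ lies outside the span of the $b_a$, $a\in A$. This property and C1 hold together iff the point is simple with $\lambda_0=0$. So we may assume them in both directions.

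Now C2 means $Z=\{0\}$. Since $T_A\ne\{0\}$, condition C3 means that $D_tL\ne0$ and that $H|_{T_A}$ is nonsingular; here $A=N\setminus\{0\}$. Finally, assume C3. The matrix $W$ maps $w^\perp$ onto $T_N$, and the kernel of $G|_{w^\perp}$ is $w^\perp\cap\mathbb RG^{-1}w$. Hence C4 means that $H|_{T_N}$ is nonsingular. $\square$

In particular, points of Types 1–4 are simple and satisfy $|Z|+\kappa\le1$.

### 3.5. Points of Type 5

This type is defined by conditions D1–D3.

D1. $|A|=n+1$, and the full derivatives $Du_a$, $a\in A$, are linearly independent.

Then the $b_a$, $a\in A$, span $\mathbb R^n$, so up to a factor there is one relation $\mu$ with $\mu_0=0$. Write $Du_0=\sum_{a\in A}\theta_aDu_a$.

D2. $\mu_q\ne0$ for $q\in A\cap J$.

D3. $\theta_p-\theta_q\mu_p/\mu_q\ne0$ for distinct $p,q\in A\cap J$.

**Lemma 3.5.1.** *Under D1, conditions D2 and D3 together are equivalent to:*

$$(b_a)_{a\in N\setminus\{p,q\}}\ \text{ is a basis of }\mathbb R^n\text{ for all distinct }p,q\in N\setminus I.\tag{9}$$

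**Proof.** The family $(b_a)_{a\in A\setminus\{q\}}$ is a basis iff $\mu_q\ne0$. So D2 is (9) for the pairs containing $0$. In this basis the coordinate of $b_0$ along $b_p$ is $\theta_p-\theta_q\mu_p/\mu_q$. It is nonzero iff exchanging $b_p$ for $b_0$ gives a basis again. $\square$

## 4. The exceptional set

### 4.1. Closedness

**Proof of Lemma 2.1.** Let $\sigma^\nu\to\sigma$, where the $\sigma^\nu$ are g.c. jets. After passing to a subsequence, they have a common active set $A'$, and they have relations $\lambda^\nu$ of length one which converge to some $\lambda$. Put $N'=A'\cup\{0\}$; unprimed symbols refer to $\sigma$. The jet $\sigma$ is feasible, $A'\subset A$, and $\lambda$, extended by zeros, is a relation at $\sigma$. So $\sigma$ is a g.c. jet.

Now let $\sigma$ be of Type $k$. It suffices to verify the asserted alternative along a subsequence, so we take $\nu$ large and pass to subsequences freely.

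*Case $k=5$.* The independence conditions in D1 and (9), taken with the index set $A$, persist at $\sigma^\nu$. If $A'=A$, then $\sigma^\nu$ is of Type 5. Otherwise take $q\in A\setminus A'$. The relation $\lambda^\nu$, extended by zeros, vanishes at $q$. By (9) it vanishes at no other index of $N\setminus I$. Hence $A'=A\setminus\{q\}$, and $(b_a)_{a\in A'}$ is a basis, again by (9). So $\sigma^\nu$ is critical, with nonzero inequality multipliers and zero tangent space. It is of Type 1.

*Case $k\le4$.* Choose $c$ with $\lambda_c\ne0$. Since $\sigma$ is simple, the $b_a$, $a\in N\setminus\{c\}$, are independent at $\sigma$, and hence at $\sigma^\nu$. Thus $\sigma^\nu$ is simple. We may assume that its data (4) are constant, say $Z'$ and $\kappa'$. The sets $Z'$ and $A\setminus A'$ are disjoint subsets of $Z$.

If $S\subset N'$ contains the supports of the $\lambda^\nu$, then $(b_a)_{a\in S}$ has rank $|S|-1$ both at $\sigma^\nu$ and at $\sigma$. We can then choose convergent bases of the spaces $T_S$, and the matrices of $H|_{T_S}$ converge. This applies to $S=N'$, and also to $S=N'\setminus\{q\}$ if $q\in Z'$.

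Suppose $A'\ne A$. Then $Z=A\setminus A'=\{q\}$ for some $q$, so that $Z'=\emptyset$ and $N'=N\setminus\{q\}$. Condition A2 gives $\kappa'=0$, and $\sigma^\nu$ is of Type 1.

Suppose $A'=A$. Then $Z'\subset Z$ and $\kappa'\le\kappa$. As $|Z|+\kappa\le1$, either $\sigma^\nu$ is of Type 1, or $k\ge2$ and $(Z',\kappa')=(Z,\kappa)$. Consider the second case. For $k=2,4$, the matrices in A2 and the number $\gamma$ converge to those of $\sigma$. For $k=3$, unit kernel vectors $v$ converge along a subsequence to a unit kernel vector at $\sigma$, and $\eta,\beta_1,\beta_2$ converge with them. So $\sigma^\nu$ is of Type $k$. $\square$

### 4.2. Three parametrizations

**Proof of Lemma 2.2.** A g.c. jet which is not of Type 1 has one of the following properties:

a. $|A|\ge n+1$.

b. $|A|\le n$, and some relation vanishes at an index $q\in N\setminus I$.

c. The jet is critical and $\kappa\ge1$; in particular, $|A|\le n-1$.

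Indeed, if a and b fail, then no relation vanishes at the index $0$. So the jet is critical, and $Z=\emptyset$, which leaves only $\kappa\ge1$.

For each property we construct finitely many maps $\pi$ whose images contain all jets with that property. Each map is attached to a set $A$ with $I\subset A\subset I\cup J$. It sets the values $u_a$, $a\in A$, equal to zero, and it has the values $u_a$, $a\in J\setminus A$, among its parameters. So, for almost all parameters, the resulting jet is infeasible or has active set exactly $A$. Infeasible jets are not in $\mathcal B$, and we disregard them.

The set $\pi^{-1}(\mathcal B)$ is closed by Lemma 2.1. By Fubini's theorem we may therefore choose the parameters in stages, avoiding a null set at each stage. We shall use the following remark:

$$\text{for a fixed subspace }T,\text{ the form }H|_T\text{ is nonsingular for almost every symmetric }H.\tag{10}$$

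This holds because its determinant is a polynomial in $H$ which is nonzero at the identity matrix.

*Property a.* Fix $A$ with $|A|=n+1$. The parameters are all entries except the $n+1$ values $u_a$, $a\in A$. Since $m<n$, every active set with at least $n+1$ elements contains such a set $A$, so these maps cover property a.

The matrices in D1 and (9) consist of distinct free parameters, so they are almost always nonsingular. The jet is then of Type 5.

*Property b.* Fix $A$ with $|A|\le n$, an index $q\in N\setminus I$ and an index $c\in N\setminus\{q\}$. The parameters are:

* numbers $\lambda_a$, $a\in N\setminus\{c,q\}$;
* all entries except the values $u_a$, $a\in A$, and the vector $b_c$.

Their number is $(|A|-1)+d-|A|-n=d-n-1$. We complete the jet by

$$\lambda_c=1,\qquad\lambda_q=0,\qquad b_c=-\sum_{a\in N\setminus\{c\}}\lambda_ab_a.\tag{11}$$

Every relation can be scaled so that some component equals one, so these maps cover property b.

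First choose the free $\lambda_a$ and $b_a$. Almost always these $\lambda_a$ are nonzero and the $|A|\le n$ vectors $b_a$, $a\in N\setminus\{c\}$, are independent. The jet is then simple with $Z=\{q\}$, and the spaces in A2 are fixed.

Next choose the Hessians $D_x^2u_a$. Since $H$ is a translate of the free matrix $D_x^2u_c$, condition A2 almost always holds by (10).

Finally, consider the free entry $D_tu_q$ if $q\ne0$, and the free entry $D_tu_c$ if $q=0$. The number $\gamma$ equals this entry plus terms not involving it. So $\gamma\ne0$ almost always, and the jet is of Type 2 or 4.

*Property c.* Fix $A$ with $|A|\le n-1$, and $i\in\{1,\dots,n\}$. The parameters are:

* numbers $\lambda_a,\eta_a$, $a\in A$, and $v_l$, $l\in\{1,\dots,n\}\setminus\{i\}$;
* all entries except the values $u_a$ and the $i$th components of the $b_a$, $a\in A$, the vector $b_0$, and the $i$th row (and column) of $D_x^2u_0$.

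Their number is $(2|A|+n-1)+d-2|A|-2n=d-n-1$. Put $\lambda_0=1$ and $v_i=1$, and determine the missing entries successively from

$$b_a^Tv=0\ \ (a\in A),\qquad b_0=-\sum_{a\in A}\lambda_ab_a,\qquad Hv+\sum_{a\in A}\eta_ab_a=0.\tag{12}$$

In the last system, row $l\ne i$ gives the $(l,i)$ entry of $D_x^2u_0$, and then row $i$ gives the $(i,i)$ entry. Each entry has coefficient one in the equation which determines it, so the solution is unique and polynomial in the parameters. A jet with property c satisfies (12) for any nonzero kernel vector $v$ and a suitable $\eta$. Scaling some $v_i$ to one, we see that these maps cover property c.

First choose $\lambda$, $\eta$, $v$ and the free components of the $b_a$. Almost always the $\lambda_a$ are nonzero, and the $|A|\le n-1$ vectors $b_a$, $a\in A$, are independent even with their $i$th components deleted. The jet is then critical with $Z=\emptyset$. By (12), $v$ lies in the kernel of $H|_{T_N}$, and

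$$T_N=\mathbb Rv\oplus T',\qquad T'=\{\xi\in T_N\mid\xi_i=0\}.$$

Next choose the free entries of the Hessians. The form $H|_{T'}$ involves only the part of $H$ outside row and column $i$, which is a translate of the free part of $D_x^2u_0$. By (10), applied in $\mathbb R^{n-1}$, this form is almost always nonsingular. Then $\kappa=1$.

Finally, by (8), $\beta_1$ equals the free entry $\partial^3u_0/\partial x_i^3$ plus terms not involving it. The same holds for $\beta_2$ and the free entry $\partial^2u_0/\partial t\,\partial x_i$. So B2 holds almost always, and the jet is of Type 3. $\square$

The proof of Theorem 2.1 is now complete.

## 5. The degenerate points

**Proof of Theorem 2.2.** By Lemma 2.1, $\Sigma^1$ is open in $\Sigma$. Let $\bar z\in\Sigma^k$, $k\ge2$, have active set $A$. We must show that $\bar z$ is isolated in $\Sigma\setminus\Sigma^1$, but not in $\Sigma$. By Lemma 2.1, nearby points of $\Sigma\setminus\Sigma^1$ share with $\bar z$ the type, the set $A$ and, if $k\le4$, the set $Z$.

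Let $k=5$. By D1, the functions $u_a$, $a\in A$, are local coordinates at $\bar z$. So no other nearby point has active set $A$. Take $q\in A\cap J$. Near $\bar z$, the positive $u_q$-axis consists of feasible points with $n$ active constraints, and these belong to $\Sigma$.

Let $k\le4$. Scale the relation $\bar\lambda$ at $\bar z$ so that $\bar\lambda_c=1$ for some $c$, taking $c=0$ if $k\ne4$. Keeping $\lambda_c=1$, consider the $C^2$ map

$$F(z,\lambda)=\Bigl(\sum_{a\in N}\lambda_aD_x^Tu_a(z),\ (u_a(z))_{a\in A}\Bigr)\tag{13}$$

from $\mathbb R^{n+1+|A|}$ to $\mathbb R^{n+|A|}$. For $z$ near $\bar z$ the $b_a$, $a\in N\setminus\{c\}$, are independent. Hence, locally, the projection $(z,\lambda)\mapsto z$ maps $F^{-1}(0)$ homeomorphically onto the set of g.c. points with active set $A$. It suffices to show that, near $(\bar z,\bar\lambda)$, the set $F^{-1}(0)$ is a curve whose other points have $\lambda_q\ne0$ if $k=2,4$, and $\kappa=0$ if $k=3$.

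The kernel of $DF$ consists of the vectors $(\xi,\tau,\zeta)$ with $\zeta_c=0$ and

$$H\xi+\tau D_tD_x^TL+\sum_{a\in N}\zeta_ab_a=0,\tag{14}$$

$$b_a^T\xi+\tau D_tu_a=0\qquad(a\in A).\tag{15}$$

*Types 2 and 4.* Take a kernel vector at $(\bar z,\bar\lambda)$ with $\zeta_q=0$. For Type 2, the equations (15) with $a\ne q$ give $\xi-\tau\alpha\in T_{N\setminus\{q\}}$. Multiplying (14) by $W^T$ then gives $\xi=\tau(\alpha+\beta)$. Equation (15) with $a=q$ becomes $\tau\gamma=0$, so $\tau=0$ and $\xi=0$.

For Type 4, summing (15) with weights $\bar\lambda_a$ gives $\tau D_tL=0$, so $\tau=0$. Then $\xi$ lies in the kernel of $H|_{T_A}$, so $\xi=0$.

In both cases (14) yields $\zeta=0$. By the implicit function theorem, $F^{-1}(0)$ is locally a curve parametrized by $\lambda_q$, as required.

*Type 3.* Put $y=(x,(\lambda_a)_{a\in A})$. The matrix $D_yF$ is symmetric, and by (14) and (15) its kernel at a nearby zero of $F$ has dimension $\kappa$. At $(\bar z,\bar\lambda)$ this kernel is spanned by $e=(v,\eta)$, and (8) reads

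$$\beta_1=e^TD_y^2F(e,e),\qquad\beta_2=e^TD_tF.$$

Since $\beta_2\ne0$, the derivative $DF$ is surjective. So $F^{-1}(0)$ is locally a $C^2$ curve $(y(r),t(r))$ with $y'(0)=e$ and $t'(0)=0$. Differentiating $e^TF=0$ twice along it gives $\beta_1+\beta_2t''(0)=0$. Thus $t''(0)\ne0$, and $t'(r)\ne0$ for small $r\ne0$. As $(y'(r),t'(r))$ spans the kernel of $DF$, the matrix $D_yF$ is nonsingular at these points, that is, $\kappa=0$. $\square$
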